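# Submodular Decomposition beyond the Local Polytope in Associative Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular decomposition (SMD) bounds the energy of an associative Markov network with $P$ labels by solving $P$ min-cut problems, coupled by one Lagrange multiplier per node. Osokin, Vetrov and Kolmogorov proved that this bound equals that of the standard LP relaxation. We show that a decomposition of the same form attains a tighter relaxation, in which all chordal subnetworks are treated exactly. There are still $P$ min-cut problems, and the number of multipliers does not depend on $P$. For pairwise networks the cost is one more multiplier per triangle. We also prove that the construction is optimal in two respects, among all submodular duals with arbitrary binary encodings of the labels. On a chordal network with sufficiently many labels it uses the smallest possible number of extra multipliers. On any other network, fewer than $P-3$ extra multipliers can leave a duality gap of $1/8$, even with weights in $\{0,1\}$.

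## 1 Introduction

Many tasks in computer vision and machine learning require the most probable labeling of a discrete Markov random field. This problem is NP-hard, so lower bounds that are both tight and cheap to evaluate are valuable.

Let $\mathcal V$ be a set of nodes with labels $t_j\in\{1,\dots,P\}$. Let $\mathcal C$ be a set of hyperedges, that is, distinct subsets of $\mathcal V$ of size at least two. We write $t_c\equiv p$ if all nodes of $c$ have label $p$. An associative Markov network [16] has the energy

$$E_\theta(t)=\sum_{j\in\mathcal V}\theta_{jt_j}+f(t),\qquad f(t)=-\sum_{c\in\mathcal C}\sum_{p=1}^P C_{c,p}\,[t_c\equiv p],\qquad C_{c,p}\ge0. \tag{1}$$

This includes the Potts model and the $P^n$-Potts model [8].

Energy (1) can be minimized by dynamic programming on trees and by one min-cut when $P=2$. Decomposition methods build on these two cases. Decomposition into trees [18] gives the standard LP relaxation, also called the Schlesinger or local polytope relaxation [19]. Osokin, Vetrov and Kolmogorov [13] proposed SMD, which has one min-cut subproblem per label and only $|\mathcal V|$ multipliers. Their main result [13, Theorems 1 and 2] is that, for pairwise networks, the SMD bound equals both the Kleinberg–Tardos (KT) relaxation [7] and the standard LP. Osokin and Vetrov [12, Theorem 6] extended this equality to permuted $P^n$-Potts potentials. Further comparisons between submodular relaxations and the standard LP appear in [5, 14].

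These equivalence results stop at the standard LP. Tighter bounds are usually obtained by adding clusters [15] or planar subproblems [20]. Such methods exchange messages whose size grows with $P$, and so lose the small dual space of SMD.

In this paper we tighten the bound and keep the dual small. Call a set of hyperedges *chordal* if its intersection graph is chordal. We prove the following.

1. For any family of chordal subnetworks covering $\mathcal C$, SMD with additional *virtual nodes* equals the LP that has a joint distribution on each subnetwork (theorems 1 and 2). The result of [13] is the case where each subnetwork is one edge.
2. On a chordal network the duality gap is zero. For large $P$, no submodular dual achieves this with fewer extra multipliers (theorem 3).
3. On every other network, a zero gap for all weights requires $\Theta(P)$ extra multipliers (theorem 4).

Several ingredients are known. Our constraints are a labeled form of the clique inequalities for set packing, which Chan and Lau [4] used for hypergraph matching. For a single triangle, the quantity we constrain appears in the work of Makur and Singh [10] on couplings of three distributions. An LP over edge-disjoint clusters was recently used to analyze multiway cut [1]. Multipliers that do not depend on the label correspond to anonymous prices in auctions [3]. Our rounding applies the classical maximal coupling [17] along a clique tree [2, 6]. The new results are the equivalence for chordal subnetworks and the lower bounds on the number of multipliers.

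Section 2 defines the decomposition and section 3 identifies its bound. Section 4 treats the number of multipliers, section 5 adds global constraints, and section 6 discusses limitations. The longer proofs are in the appendix.

## 2 Submodular Decomposition with Virtual Nodes

A *subnetwork* is a non-empty set $H\subseteq\mathcal C$. A family of hyperedges is *intersecting* if every two of its members share a node.

**Definition 1** *A hole is a cyclic sequence of $m\ge4$ distinct hyperedges in which two members intersect if and only if they are consecutive. A subnetwork is chordal if it contains no hole.*

**Definition 2** *A knot of $H$ is a maximal intersecting subfamily of $H$ such that no node belongs to all its members.*

In a pairwise network, holes are the cycles of length at least four, induced or not, and knots are the triangles. Chordal subnetworks are then the subgraphs whose blocks are edges and triangles. With larger hyperedges, chordal subnetworks can have arbitrarily large treewidth.

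We use the clique tree theorem [2, 6] in the following form. *If $H$ is chordal, its maximal intersecting subfamilies can be arranged in a tree so that those containing any given hyperedge form a subtree.* In a rooted clique tree each family has a hyperedge that its parent lacks, so $H$ has at most $|H|$ knots.

Fix a family $\mathcal H$ of chordal subnetworks whose union is $\mathcal C$. Let $\mathcal K$ be the set of all their knots. For each $K\in\mathcal K$ we create a virtual node with $\theta_{Kp}=0$ and insert it into every hyperedge of $K$:

$$\bar{\mathcal V}=\mathcal V\cup\mathcal K,\qquad \bar c=c\cup\{K\in\mathcal K: c\in K\}.$$

This does not change the minimum energy. In any labeling, the monochromatic members of $K$ all have the same label, and the virtual node can take that label.

Now apply SMD to the enlarged network. With indicators $y_{jp}\in\{0,1\}$ and multipliers $\Lambda\in\mathbb R^{\bar{\mathcal V}}$, subproblem $p$ is

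$$\Phi_p(Y_p,\Lambda)=\sum_{j\in\bar{\mathcal V}}(\theta_{jp}+\lambda_j)\,y_{jp}-\sum_{c\in\mathcal C}C_{c,p}\prod_{j\in\bar c}y_{jp},$$

and the lower bound is

$$L_*=\max_\Lambda\Big[\sum_{p=1}^P\min_{Y_p}\Phi_p(Y_p,\Lambda)-\sum_{j\in\bar{\mathcal V}}\lambda_j\Big]. \tag{2}$$

We have the standard identity

$$-\prod_{j\in\bar c}y_j=\min_{z\in\{0,1\}}\Big[-z+\sum_{j\in\bar c}z(1-y_j)\Big].$$

Each subproblem is therefore one min-cut in a graph with $|\mathcal V|+|\mathcal K|+|\mathcal C|$ non-terminal vertices and $\sum_c|\bar c|$ arcs between them. Problem (2) is a concave maximization in $|\mathcal V|+|\mathcal K|$ variables.

## 3 Equivalence of Lower Bounds

We first express $L_*$ as a compact LP, and then show that this LP enforces a joint distribution on every subnetwork in $\mathcal H$. Let

$$X=\Big\{x\in\mathbb R_{\ge0}^{\mathcal V\times P}:\ \sum_p x_{jp}=1\ \ \forall j\in\mathcal V\Big\}.$$

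We identify labelings with the vertices of $X$.

**Theorem 1** *The bound (2) equals*

$$L_*=\min_{x\in X,\ z\ge0}\ \langle\theta,x\rangle-\sum_{c,p}C_{c,p}z_{c,p} \tag{3}$$

*subject to*

$$z_{c,p}\le x_{jp}\quad\forall c,\ j\in c,\ p,\qquad\qquad \sum_{p=1}^P\max_{c\in K}z_{c,p}\le1\quad\forall K\in\mathcal K. \tag{4}$$

Appendix A contains the proof.

**Theorem 2** *A pair $x\in X$, $z\ge0$ satisfies (4) if and only if for every $H\in\mathcal H$ there is a distribution $\pi_H$ on labelings with*

$$\pi_H(t_j=p)=x_{jp}\quad\forall j,p,\qquad\qquad \pi_H(t_c\equiv p)\ge z_{c,p}\quad\forall c\in H,\ p. \tag{5}$$

*Hence $L_*$ is the minimum of (3) subject to (5).*

Appendix B contains the proof.

**Corollary 1**

1. *If $\mathcal H$ is a partition of $\mathcal C$, then $L_*$ is the standard LP bound of the model in which each $H\in\mathcal H$ is merged into one factor.*
2. *For every $\mathcal H$, the bound $L_*$ is at least the standard LP bound of (1).*
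3. *If $\mathcal C$ is chordal and $\mathcal H=\{\mathcal C\}$, then $L_*=\min_t E_\theta(t)$.*

**Proof.** For a partition it is optimal to set $z_{c,p}=\pi_H(t_c\equiv p)$, where $H$ is the subnetwork containing $c$. This gives items 1 and 3. The partition into single hyperedges has no knots and yields the standard LP. Any other $\mathcal H$ only adds constraints to (4), which gives item 2. ∎

For a pairwise network, the partition into single edges recovers the result of [13]. A partition into triangles and single edges gives exactly the standard LP tightened by those triplet clusters [15]. One multiplier for every triangle of the graph handles all chordal subgraphs at once, although there may be exponentially many of them.

**Example 1.** Take a triangle with three labels and unit Potts weights, and forbid label $j$ at node $j$ by a large unary term. Putting mass $1/2$ on each allowed label shows that the standard LP has value at most $-3/2$. One virtual node raises the bound to the optimum $-1$.

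**Example 2.** Let $\mathcal C$ consist of the lines of a projective plane of order $q$, and let $\theta=0$. Give each line its own label, with reward $1$ for that label and $0$ for the others. If each point is uniform over its $q+1$ lines, the standard LP objective is $-(q^2+q+1)/(q+1)<-q$. The whole network is one knot, so one virtual node raises the bound to the optimum $-1$.

**Remark.** For Potts weights the construction also helps on graphs without triangles. Write the pairwise terms as $C_{ij}[t_i\ne t_j]$, and choose a cycle and three nodes on it. Subtract $w$ from the weights on the cycle and add $w$ to the three sides of the triangle on these nodes. The energy of a labeling does not increase, since an arc whose ends differ contains a cut edge. Thus $w$, ranging from zero to the least weight on the cycle, acts as one more multiplier. Consider a unit cycle of any length with the unary terms of example 1 at the three nodes. In this normalization KT gives at most $3/2$, while $w=1$ gives the optimum $2$.

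## 4 The Number of Multipliers

We now ask whether some other decomposition could use fewer multipliers or treat more networks exactly. The next definition allows any binary encoding of the labels and any submodular subproblem, whether or not it splits over labels.

**Definition 3** *A submodular dual for $f$ with $k$ extra multipliers consists of codes $u_j:\{1,\dots,P\}\to\{0,1\}^{N_j}$, a non-empty convex set $M\subseteq\mathbb R^k$, and a real function $F(w,\mu)$ on $\prod_j\{0,1\}^{N_j}\times M$ such that*

- *$F$ is submodular in $w$ and concave in $\mu$;*
- *$F(u(t),\mu)\le f(t)$ for all $t$ and $\mu$, where $u(t)=(u_j(t_j))_j$.*

*Its bound is*

$$B(\theta)=\sup_{\mu,\eta}\Big\{\min_w\big[F(w,\mu)+\langle\eta,w\rangle\big]+\sum_j\min_p\big[\theta_{jp}-\langle\eta_j,u_j(p)\rangle\big]\Big\}, \tag{6}$$

*and its gap is $\sup_\theta\,[\min_tE_\theta(t)-B(\theta)]$.*

The vectors $\eta_j\in\mathbb R^{N_j}$ account for all linear constraints within a single node, and they are not counted. Auxiliary binary variables are allowed, because minimizing over them preserves both submodularity and concavity. The definition thus covers every Lagrangian relaxation with a submodular subproblem in which $\theta$ enters linearly through the node bits and at most $k$ further constraints are relaxed.

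The decomposition of section 2 is of this type, with $k=|\mathcal K|$. Use one-hot codes, put $\mu=(\lambda_K)_{K\in\mathcal K}$, minimize over the indicators of the virtual nodes, and take $\eta_{jp}=\theta_{jp}+\lambda_j$.

**Theorem 3** *Let $\mathcal C$ be chordal with $h$ knots, and let $P\ge\sum_c|c|$. There are weights $C_{c,p}\ge0$ for which every submodular dual with fewer than $h$ extra multipliers has a positive gap.*

**Theorem 4** *Let $\mathcal C$ contain $\nu\ge1$ holes on pairwise disjoint sets of nodes, and let $P\ge4$. Set $C_{c,p}=1$ on the hyperedges of these holes and $C_{c,p}=0$ elsewhere. Every submodular dual with fewer than $\nu(P-3)$ extra multipliers has a gap of at least $1/8$.*

Appendices C and D contain the proofs. Let $\kappa(\mathcal C,P)$ be the least $k$ such that every choice of weights admits a submodular dual with $k$ extra multipliers and zero gap.

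**Corollary 2** *If $\mathcal C$ is chordal with $h$ knots, then $\kappa\le h$, with equality for $P\ge\sum_c|c|$. Otherwise $P-3\le\kappa\le|\mathcal V|(P-1)$.*

**Proof.** Only the last inequality remains to be shown. Use one-hot codes and

$$F(w,\mu)=\langle\mu,w\rangle+\min_t\Big[f(t)-\sum_j\mu_{jt_j}\Big],\qquad \mu_{jP}=0\ \ \forall j.$$

Taking $\mu_{jp}=\theta_{jP}-\theta_{jp}$ and $\eta=-\mu$ in (6) gives $\min_t E_\theta(t)$. ∎

For instance, a 4-connected grid with even sides contains $|\mathcal V|/4$ disjoint squares. For the weights of theorem 4, the LP tightened by square clusters is exact, so matching it takes at least $|\mathcal V|(P-3)/4$ extra multipliers. Similarly, the full triplet LP is exact on two triangles that share an edge, and these contain a hole. Overlapping triangles therefore cannot be made to agree on their entire edge marginals with a number of multipliers independent of $P$.

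Both theorems rest on two lemmas. Let

$$\hat F(v,\mu)=\int_0^1F(\mathbf 1[v>\tau],\mu)\,d\tau$$

be the Lovász extension of $F$ to the unit cube. It is convex and piecewise linear in $v$ [9]. The formula also shows that it is submodular in $v$ and concave in $\mu$. Put $Ux=\big(\sum_px_{jp}u_j(p)\big)_j$.

**Lemma 1** *Fix $\theta$ and $\mu$, and let $g(x)=\langle\theta,x\rangle+\hat F(Ux,\mu)$. Let $\delta,\delta',\delta''$ be supported on pairwise disjoint sets of nodes. If all arguments below lie in $X$, then*

$$g(x+\delta)+g(x-\delta)+2g(x)\le\sum_{\pm}\big[g(x\pm(\delta+\delta'))+g(x\pm(\delta+\delta''))\big]. \tag{7}$$

**Proof.** Let $\sigma$ be a subgradient of $\hat F(\cdot,\mu)$ at $Ux$. The function

$$\Psi(v)=\hat F(v,\mu)-\hat F(Ux,\mu)-\langle\sigma,v-Ux\rangle$$

is submodular and non-negative, and $\Psi(Ux)=0$. Three vectors can be sorted coordinatewise in three steps, each replacing a pair by its minimum and maximum. No step increases the sum of the values of $\Psi$. Hence $\Psi$ at the coordinatewise median is at most the sum of the three original values.

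At every node, at least two of the vectors $x$, $x+\delta+\delta'$, $x+\delta+\delta''$ agree with $x+\delta$. The median of their images under $U$ is therefore $U(x+\delta)$, and

$$\Psi(U(x+\delta))\le\Psi(U(x+\delta+\delta'))+\Psi(U(x+\delta+\delta'')).$$

Add the same inequality for $-\delta,-\delta',-\delta''$. The linear terms cancel and (7) follows. ∎

**Lemma 2** *Fix $\theta^0$, and let $Z\subseteq X$ be the convex hull of the labelings with $E_{\theta^0}(t)=0$. Let $s$ be an odd continuous map from the unit sphere of a $d$-dimensional normed space to the space of unary terms. Suppose that for every $\xi$ on the sphere:*

*(a) $E_{\theta^0+s(\xi)}(t)\ge0$ for all $t$;*

*(b) there are $x,\delta,\delta',\delta''$ as in lemma 1 such that the four arguments on the right of (7) lie in $Z$ and $|\langle s(\xi),\delta\rangle|\ge\gamma$.*

*Then every submodular dual with $k<d$ extra multipliers has a gap of at least $\gamma/2$.*

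**Proof.** Take any $\varepsilon$ larger than the gap, and define

$$B_\mu(\theta)=\min_{x\in X}\big[\langle\theta,x\rangle+\hat F(Ux,\mu)\big].$$

Adding and subtracting $\langle\eta,Ux\rangle$ shows that $B_\mu(\theta)$ is at least the expression in braces in (6), for every $\eta$. By (a), each $\xi$ therefore has some $\mu\in M$ with

$$B_\mu(\theta^0+s(\xi))>-\varepsilon. \tag{8}$$

Since $B_\mu$ is continuous in $\theta$, the same $\mu$ works in a neighborhood of $\xi$. Cover the sphere by finitely many such neighborhoods and average their vectors $\mu$ with a subordinate partition of unity. Since $B_\mu$ is concave in $\mu$, this gives a continuous map $\mu(\xi)$ that satisfies (8).

The Borsuk–Ulam theorem [11] states that a continuous map from a $(d-1)$-sphere to $\mathbb R^k$, with $k<d$, agrees on some antipodal pair. So $\mu(\xi)=\mu(-\xi)$ for some $\xi$. Define $g$ from $\theta^0$ and this common value of $\mu$. Applying (8) at $\xi$ and $-\xi$ gives

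$$g(x')>|\langle s(\xi),x'\rangle|-\varepsilon\qquad\forall x'\in X.$$

Also $g\le0$ on $Z$, because $g$ is convex and does not exceed $E_{\theta^0}$ on labelings. For the vectors from (b), the left side of (7) exceeds $2\gamma-4\varepsilon$ and the right side is at most $0$. Hence $\varepsilon>\gamma/2$. ∎

## 5 The Inclusion of Global Terms

The tighter bound is compatible with the global constraints of [13]. Let $Ay\le b$ be linear constraints on the indicators of the original nodes, such as class size or flux constraints. Relaxing each of them adds one multiplier and changes only unary terms. Shape priors of the form $y_{ip}\le y_{jp}$, such as the star-shape prior, are infinite-capacity arcs inside subproblem $p$.

**Corollary 3** *With these terms, the decomposition attains the minimum of (3) subject to (5), $Ax\le b$ and the corresponding inequalities $x_{ip}\le x_{jp}$, provided this LP is feasible.*

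**Proof.** Thresholding preserves the inequalities $y_{ip}\le y_{jp}$, so appendix A applies with $Ay\le b$ among the relaxed constraints. Theorem 2 identifies the feasible sets of (4) and (5), so it remains valid when constraints on $x$ are added. ∎

In particular, consider a chordal network with constraints $Ay\le b$. The bound is then the least expected energy over all distributions that satisfy these constraints on average. Any remaining gap is due to the global constraints alone.

## 6 Discussion and Future Work

Label-wise min-cut decomposition can pass the local polytope while keeping a dual space whose dimension is independent of $P$. Chordal networks are exactly those that a submodular dual with boundedly many extra multipliers can solve for all weights and all $P$.

We do not claim a smaller worst-case integrality gap over all graphs, and we have not measured running times. Some questions remain:

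- What is the smallest gap on a Potts 4-cycle with a bounded number of extra multipliers, as $P$ grows? Theorem 4 shows that it is at least $1/8$.
- What is the exact value of $\kappa(\mathcal C,P)$ for non-chordal networks?
- How should knots be selected in higher-order networks, where there may be too many to use them all?

# Appendix

## A Proof of theorem 1

Let $O$ be the polytope of pairs $(y,z)\in[0,1]^{\bar{\mathcal V}}\times[0,1]^{\mathcal C}$ with $z_c\le y_j$ for all $j\in\bar c$. Since $C_{c,p}\ge0$, the minimum of $\Phi_p$ equals the minimum of

$$\sum_{j\in\bar{\mathcal V}}(\theta_{jp}+\lambda_j)y_j-\sum_cC_{c,p}z_c$$

over the integer points of $O$. Thresholding a point of $O$ at a uniformly random level gives an integer point of $O$ whose mean is the original point. So the minimum may be taken over all of $O$.

Thus (2) is the Lagrangian dual of the following LP: minimize the objective of (3) over $(x_{\cdot p},z_{\cdot p})\in O$, $p=1,\dots,P$, subject to $\sum_px_{jp}=1$ for all $j\in\bar{\mathcal V}$. This LP is feasible and bounded, so its value is $L_*$ by LP duality.

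The variables of a virtual node $K$ do not occur in the objective. They must form a probability vector with $x_{Kp}\ge\max_{c\in K}z_{c,p}$ for all $p$. Such a vector exists if and only if the second constraint in (4) holds for $K$. Eliminating these variables gives (3)–(4). ∎

## B Proof of theorem 2

**From (5) to (4).** Every $c$ lies in some $H$, so $z_{c,p}\le\pi_H(t_c\equiv p)\le x_{jp}$ for $j\in c$. Let $K$ be a knot of $H$, and consider for each $p$ the event that $t_c\equiv p$ for some $c\in K$. These events are disjoint because $K$ is intersecting. The $p$-th event has probability at least $\max_{c\in K}z_{c,p}$, which gives the second constraint.

**From (4) to (5).** Fix $H\in\mathcal H$ and take its clique tree. For each maximal intersecting family $K$ of $H$, choose a probability vector $x_K$ with $x_{Kp}\ge z_{c,p}$ for all $c\in K$ and all $p$. If $K$ is a knot, such a vector exists by (4). Otherwise the members of $K$ share a node $j$, and we take $x_K=x_j$.

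The hyperedges of $H$ through a node $j\in\mathcal V$ form an intersecting family, possibly empty. Attach $j$ as a leaf to some maximal family that contains them all. Call the resulting tree $T$ and root it arbitrarily. For $c\in H$ put

$$T_c=\{K: c\in K\}\cup c.$$

This set is connected in $T$: the families containing $c$ form a subtree, and each $j\in c$ is attached to one of them. Moreover, $x_{vp}\ge z_{c,p}$ for all $v\in T_c$.

For each vertex $v$ of $T$ define the set

$$A_v=\{(p,\tau):0\le\tau<x_{vp}\},$$

which has total length $1$. At the root, draw $\omega_v$ uniformly from $A_v$. For a child $v$ of $u$, set $\omega_v=\omega_u$ if $\omega_u\in A_v$. Otherwise draw $\omega_v$ uniformly from $A_v\setminus A_u$. The sets $A_u\setminus A_v$ and $A_v\setminus A_u$ have equal length, so by induction each $\omega_v$ is uniform on $A_v$.

Let $t_j$ be the first coordinate of $\omega_j$, and let $\pi_H$ be the law of $t$. Then $\pi_H(t_j=p)=x_{jp}$.

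Finally, fix $c\in H$ and $p$, and let $v$ be the vertex of $T_c$ nearest to the root. The set $\{p\}\times[0,z_{c,p})$ is contained in $A_{v'}$ for every $v'\in T_c$. The point $\omega_v$ falls into this set with probability $z_{c,p}$. When it does, every vertex of $T_c$ inherits it, and so $t_c\equiv p$. ∎

## C Proof of theorem 3

Assume $h\ge1$, and let $\mathcal K$ be the set of knots of $\mathcal C$. We need two facts about the maximal intersecting families of $\mathcal C$.

**Lemma 3** *Their indicator vectors in $\mathbb R^{\mathcal C}$ are linearly independent. Every non-trivial combination of the indicator vectors of knots has at least two non-zero entries.*

**Proof.** Consider a combination with at least two non-zero coefficients, and the smallest subtree of the clique tree that contains the corresponding families. This subtree has two leaves, both with non-zero coefficients. By maximality, each leaf has a hyperedge that its neighbor in the subtree lacks. That hyperedge lies in no other family of the subtree, so the combination is non-zero at two distinct hyperedges. For combinations with one non-zero coefficient, note that every family is non-empty and every knot has at least three members. ∎

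**Lemma 4** *There is $\beta\in\mathbb R_{>0}^{\mathcal C}$ with $\sum_{c\in K}\beta_c=1$ for every knot $K$ and $\sum_{c\ni i}\beta_c<1$ for every node $i$.*

**Proof.** First we make the sum equal to $1$ on every maximal family, going down a rooted clique tree. At the root use equal values. At a later family $K$, the hyperedges that already have values are those shared with its parent. They form a proper subset of the parent, so their sum is below $1$. Divide the remainder equally among the other hyperedges of $K$, of which there is at least one.

By lemma 3 we can perturb $\beta$, keeping it positive, so that the sum stays $1$ on knots and drops below $1$ on the other maximal families. The hyperedges through $i$ are contained in some maximal family, and properly so if it is a knot. In either case their sum is below $1$. ∎

**The instance.** Reserve a distinct label $(c,j)$ for each $c\in\mathcal C$ and $j\in c$. We say that $j$ *owns* this label. Let $n_c$ be the number of knots containing $c$. Put $C_{c,(c,j)}=n_c+1$, and set all other weights to zero. Define

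$$m_c(x)=\sum_{j\in c}x_{j,(c,j)},\qquad e_K(x)=\sum_{c\in K}m_c(x)-1.$$

Every affine function on $X$ has the form $\langle\theta,x\rangle$. We may therefore choose $\theta^0$, and $s(\xi)$ linear in $\xi\in\mathbb R^{\mathcal K}$, such that

$$\langle\theta^0,x\rangle=h+\sum_cm_c(x),\qquad\langle s(\xi),x\rangle=\sum_{K\in\mathcal K}\xi_Ke_K(x).$$

We apply lemma 2 on the sphere $\|\xi\|_1=1$, with $d=h$.

**Condition (a).** For a labeling $t$, let $\chi_c=1$ if $t_c\equiv(c,j)$ for some $j\in c$, and let $\chi_c=0$ otherwise. Then $\chi_c\le m_c$. Also $\sum_{c\in K}\chi_c\le1$ for every knot $K$, because its members intersect and use different labels. We have

$$E_{\theta^0}(t)=\sum_c(m_c-\chi_c)+\sum_{K\in\mathcal K}\Big(1-\sum_{c\in K}\chi_c\Big), \tag{9}$$

where every term is non-negative. Since

$$e_K=\sum_{c\in K}(m_c-\chi_c)-\Big(1-\sum_{c\in K}\chi_c\Big),$$

it follows that $|e_K|\le E_{\theta^0}$ on labelings. This proves (a).

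**A subset of $Z$.** Let $Z'$ consist of those $x\in X$ for which

$$e_K(x)=0\quad\forall K\in\mathcal K,\qquad x_{i,(c,j)}\ge x_{j,(c,j)}\quad\forall c\text{ and distinct }i,j\in c. \tag{10}$$

For $x\in Z'$, put $z_{c,(c,j)}=x_{j,(c,j)}$ and set the other entries of $z$ to zero. Then (4) holds for $\mathcal H=\{\mathcal C\}$. Theorem 2 gives a distribution with marginals $x$ under which the mean of $\chi_c$ is at least $m_c(x)$. By (9) its expected energy is at most zero, so it is supported on labelings of energy zero. Hence $Z'\subseteq Z$.

**Condition (b).** We construct $x\in Z'$ from the vector $\beta$ of lemma 4. At node $i$, give mass $\beta_c/|c|$ to each label $(c,j)$ with $c\ni i$. The total is below $1$. Spread the remaining mass equally over all labels that $i$ does not own. Then $m_c(x)=\beta_c$, all coordinates of $x$ are positive, and the inequalities in (10) are strict.

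Let $\Delta_{c,j}$ be the vector, supported at node $j$, that moves a unit of mass to label $(c,j)$ from a fixed label that $j$ does not own. It increases $m_c$ by $1$ and leaves every other $m_{c'}$ unchanged. Fix $c$, distinct nodes $i,j\in c$ and $\rho>0$, and put

$$\delta=\rho\Delta_{c,j},\qquad\delta'=-\rho\Delta_{c,i}.$$

Define $\delta''$ as follows.

- If $c$ has a third node $l$, put $\delta''=-\rho\Delta_{c,l}$.
- If $|c|=2$, every other hyperedge $c'$ has a node $l(c')\notin c$. By lemma 3 the unit vector of $c$ is not in the span of the knot indicators. So there is $\zeta\in\mathbb R^{\mathcal C}$ orthogonal to all of them with $\zeta_c=1$. Put $\delta''=\rho\sum_{c'\ne c}\zeta_{c'}\Delta_{c',l(c')}$.

In both cases the three vectors have disjoint node supports, and $\delta+\delta'$ and $\delta+\delta''$ preserve every $e_K$. For a sufficiently small $\rho$, common to all $c$, we have $x\pm\delta\in X$, and the four arguments on the right of (7) lie in $Z'$. Finally,

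$$\langle s(\xi),\delta\rangle=\rho\sum_{K\ni c}\xi_K.$$

By lemma 3 and compactness, $\max_c|\sum_{K\ni c}\xi_K|$ is bounded away from zero on the sphere. So (b) holds with some $\gamma>0$, and lemma 2 completes the proof. ∎

## D Proof of theorem 4

**One cycle in a graph.** Let the cycle be $v_1,\dots,v_m$, and write $a=v_1$, $o=v_2$, $b=v_3$. Distinguish two *special* labels $\alpha,\beta$, and call the other $P-2$ labels *ordinary*. A labeling is *admissible* if

- $t_a$ is ordinary or $\alpha$, and $t_b$ is ordinary or $\beta$;
- $t_o$ is ordinary;
- $v_4,\dots,v_m$ have special labels.

Along the path $b,v_4,\dots,v_m,a$ define binary states by $\sigma_b=[t_b\ne\beta]$, and by $\sigma_v=[t_v=\alpha]$ for the other nodes. For admissible labelings the pairwise terms are

$$
\begin{aligned}
-[t_{v_m}=t_a]&=\tfrac12|\sigma_{v_m}-\sigma_a|-\tfrac12(\sigma_{v_m}+\sigma_a),\\
-[t_b=t_{v_4}]&=\tfrac12|\sigma_b-\sigma_{v_4}|+\tfrac12(\sigma_b+\sigma_{v_4})-1,\\
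-[t_{v_i}=t_{v_{i+1}}]&=|\sigma_{v_i}-\sigma_{v_{i+1}}|-1&&(4\le i<m),\\
-[t_v=t_o]&=[t_v\text{ ordinary},\ t_v\ne t_o]-[t_v\text{ ordinary}]&&(v=a,b).
\end{aligned}
$$

Choose $\theta^0$ to cancel everything except the first term on each right-hand side. On admissible labelings we then have

$$E_{\theta^0}(t)=\Pi(t)+\sum_{v\in\{a,b\}}[t_v\text{ ordinary},\ t_v\ne t_o],$$

where $\Pi\ge0$ collects the absolute values. If all states agree, then $\Pi=0$. If $t_a$ and $t_b$ are both ordinary or both special, then $\sigma_a\ne\sigma_b$ and $\Pi\ge1/2$.

For $r\in[-\frac12,\frac12]^{P-2}$ define unary terms $s$ by

$$s_{op}=r_p,\qquad s_{ap}=s_{bp}=-r_p\qquad(p\text{ ordinary}),$$

with all other entries zero.

We check that $E_{\theta^0+s}\ge0$. Let $t$ be admissible, and let $n\in\{0,1,2\}$ be the number of ordinary labels among $t_a,t_b$. Each such node $v$ contributes $[t_v\ne t_o]-r_{t_v}$, which is at least $-r_{t_o}$. Hence

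$$E_{\theta^0+s}(t)\ge\Pi(t)+(1-n)\,r_{t_o}\ge0,$$

because $\Pi\ge1/2$ whenever $n\ne1$. We give inadmissible labels a cost in $\theta^0$ large enough that the same holds for all labelings and all such $r$.

For an ordinary label $p$, consider two labelings:

- $t^{a,p}$ has $t_a=t_o=p$ and label $\beta$ elsewhere;
- $t^{b,p}$ has $t_b=t_o=p$ and label $\alpha$ elsewhere.

Both have $E_{\theta^0}=0$. For ordinary $p\ne q$, let $x$ be the average of $t^{a,p},t^{a,q},t^{b,p},t^{b,q}$. Let $\delta,\delta',\delta''$ move mass $1/4$ from $q$ to $p$ at the nodes $o,a,b$ respectively. Then $x\pm\delta\in X$. The points $x\pm(\delta+\delta')$ shift weight between $t^{a,p}$ and $t^{a,q}$, and the points $x\pm(\delta+\delta'')$ shift weight between $t^{b,p}$ and $t^{b,q}$. All four therefore lie in $Z$. Moreover,

$$\langle s,\delta\rangle=(r_p-r_q)/4. \tag{11}$$

**One hole of hyperedges.** Let the hole be $c_1,\dots,c_m$, with indices modulo $m$. Since $m\ge4$, a node lies in at most two of these hyperedges, and those two are consecutive. Choose $v_i\in c_i\cap c_{i+1}$ and put $G_i=c_i\setminus c_{i-1}$. The groups $G_i$ are disjoint, $v_i\in G_i$, and

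$$\{v_{i-1},v_i\}\subseteq c_i\subseteq G_{i-1}\cup G_i.$$

The reward of $c_i$ is thus at most $[t_{v_{i-1}}=t_{v_i}]$, with equality when $t$ is constant on each group.

Place the unary terms above on the nodes $v_i$, and zero unary terms on all other nodes. The energy is at least that of the cycle, so it remains non-negative. Extend the labelings $t^{a,p},t^{b,p}$ and the vectors $x,\delta,\delta',\delta''$ by copying the value at $v_i$ to all of $G_i$. The zero energies, the disjointness of the supports and identity (11) are preserved.

**Several holes.** Consider tuples $\xi=(\xi^1,\dots,\xi^\nu)$ of vectors in $\mathbb R^{P-2}$, each with zero sum. They form a space of dimension $d=\nu(P-3)$ with the norm

$$\|\xi\|=\max_l\big(\max_p\xi^l_p-\min_p\xi^l_p\big).$$

For $\|\xi\|=1$, apply the construction to hole $l$ with

$$r^l_p=\xi^l_p-\tfrac12\big(\max_q\xi^l_q+\min_q\xi^l_q\big)\in[-\tfrac12,\tfrac12].$$

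Summing the unary terms over the holes defines $\theta^0$ and an odd continuous map $s(\xi)$. Condition (a) holds because every hole has non-negative energy.

For each $\xi$ there are $l,p,q$ with $r^l_p-r^l_q=1$. Use $x,\delta,\delta',\delta''$ on hole $l$, a fixed labeling with $E_{\theta^0}=0$ on every other hole, and arbitrary fixed labels on the remaining nodes. By (11), condition (b) holds with $\gamma=1/4$. Lemma 2 gives a gap of at least $1/8$. ∎

# References

[1] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Improved lower bounds on the approximability of Multiway Cut using Sherali–Adams relaxations. arXiv:2611.05511, 2026.

[2] P. Buneman. A characterisation of rigid circuit graphs. *Discrete Mathematics*, 9:205–212, 1974.

[3] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Pricing equilibria and graphical valuations. *ACM Transactions on Economics and Computation*, 6(1), 2018.

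[4] Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming*, 135:123–148, 2012.

[5] A. Ene, J. Vondrák, and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *SODA*, 2013. arXiv:1503.03905.

[6] F. Gavril. The intersection graphs of subtrees in trees are exactly the chordal graphs. *Journal of Combinatorial Theory, Series B*, 16:47–56, 1974.

[7] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5):616–639, 2002.

[8] P. Kohli, M. P. Kumar, and P. Torr. P³ & beyond: solving energies with higher order cliques. In *CVPR*, 2007.

[9] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[10] A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

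[11] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[12] A. Osokin and D. Vetrov. Submodular relaxation for inference in Markov random fields. *PAMI*, 37(7), 2015. arXiv:1501.03771.

[13] A. Osokin, D. Vetrov, and V. Kolmogorov. Submodular decomposition framework for inference in associative Markov networks with global constraints. In *CVPR*, 2011. arXiv:1103.1077.

[14] P. Pansari, C. Russell, and M. P. Kumar. Worst-case optimal submodular extensions for marginal estimation. In *AISTATS*, 2018.

[15] D. Sontag, T. Meltzer, A. Globerson, Y. Weiss, and T. Jaakkola. Tightening LP relaxations for MAP using message-passing. In *UAI*, 2008.

[16] B. Taskar, V. Chatalbashev, and D. Koller. Learning associative Markov networks. In *ICML*, 2004.

[17] H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

[18] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Transactions on Information Theory*, 51(11):3697–3717, 2005.

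[19] T. Werner. A linear programming approach to max-sum problem: a review. *PAMI*, 29(7):1165–1179, 2007.

[20] J. Yarkony, R. Morshed, A. Ihler, and C. Fowlkes. Tightening MRF relaxations with planar subproblems. In *UAI*, 2011.
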